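\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\List}{\textsf{List}}

\title{Learning CNF formulas of unbounded width\\ from uniform random solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valiant's algorithm learns a $k$-CNF formula on $n$ variables by testing all $2^k\binom nk$ clauses. We show that, for learning from uniform random solutions, the exponent is governed by the \emph{overlap} of the clauses rather than their width. We learn, within total variation distance $\eps$,
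(1) every satisfiable $k$-CNF formula of maximum degree $d$ in time $(n/\eps)^{O(\log d)}$, for all $k$; and
(2) every CNF formula of solution density at least $\eps$ in which any $t$ variables occur together in at most $d$ clauses, with arbitrary widths and degrees, in time $n^{O_t(\log(d/\eps))}$.

Consequently, worst-case DNF formulas whose terms pairwise share $O(1)$ variables are learnable from uniform random examples in polynomial time at every fixed accuracy. Moreover, in Verbeurgt's $n^{O(\log(m/\eps))}$ bound for $m$-term DNF formulas (COLT'90), the number of terms can be replaced by the maximum degree. The exponent $\Theta(\log d)$ is optimal for statistical query algorithms.
\end{abstract}

\section{Introduction}

A CNF formula $\Phi=(V,\mathcal C)$ is a conjunction of clauses over a set $V$ of $n$ Boolean variables. Each clause $c\in\mathcal C$ is a disjunction of literals on a set $\vbl(c)$ of distinct variables, and $|\vbl(c)|$ is its \emph{width}. The \emph{degree} of a variable is the number of clauses containing it. We write $\Sol(\Phi)$ for the set of solutions and $\mu_\Phi$ for the uniform distribution on this set. Throughout, logarithms are binary, $n,d\ge2$, and $\eps,\delta\in(0,1/2]$.

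\begin{problem}\label{prob}
Learning a CNF formula from i.i.d.\ uniform solutions.
\begin{itemize}
\item \textbf{Input}: the parameters of a class of formulas, $\eps$, $\delta$, and independent samples from $\mu_\Phi$ for an unknown satisfiable $\Phi$ in the class.
\item \textbf{Output}: a CNF formula $\widehat\Phi$ such that $\dtv(\mu_\Phi,\mu_{\widehat\Phi})\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{problem}

The classical approach is Valiant's \emph{elimination} algorithm~\cite{Val84}. It takes a list $\mathcal L$ of candidate clauses and keeps those that no sample violates. Clauses of $\Phi$ are never discarded, and a union bound over the subsets of $\mathcal L$ gives the following.

\begin{theorem}[\cite{Val84}]\label{thm:valiant}
After elimination with $\lceil(|\mathcal L|+\ln(1/\delta))/\gamma\rceil$ fresh samples, with probability at least $1-\delta$, the assignments that violate a surviving clause have $\mu_\Phi$-measure at most $\gamma$.
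\end{theorem}

For formulas of width $k$, Valiant lets $\mathcal L$ consist of all clauses of width $k$. Feng, Yang, Yu and Zhang~\cite{FYYZ25} showed that $O_k(\log n)$ samples then suffice, even for exact learning, if $\Phi$ satisfies a local lemma condition and its clauses have bounded intersections. The running time is still of order $n^k$, which is quasi-polynomial for $k=\Theta(\log n)$.

The same barrier appears in two neighbouring problems. Learning Markov random fields (MRFs) of order $k$ takes time $n^{\Theta(k)}$ unless sparse noisy parities can be learned faster, even if the field has a single factor~\cite{KM17}. For $m$-term DNF formulas and uniform random examples, the best general bound is still Verbeurgt's $n^{O(\log(m/\eps))}$~\cite{Ver90}, obtained by enumerating all short terms.

We show that the two parameters studied in~\cite{FYYZ25}, degree and intersection size, also control the running time. Each of them can take the place of the width in the exponent.

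\subsection{Our results: Learning CNF formulas with bounded degree}

\begin{definition}
A \emph{$(k,d)$-CNF formula} has all widths equal to $k$ and all degrees at most $d$.
\end{definition}

\begin{theorem}\label{thm:degree}
Problem~\ref{prob} can be solved for $(k,d)$-CNF formulas in time $(n/\eps)^{O(\log d)}\log(1/\delta)$. The constant in the exponent is absolute.
\end{theorem}

Here $k$ and $d$ may grow with $n$, the clauses may intersect arbitrarily, and the solutions may form an exponentially small fraction of the cube. If $k=O(\log d)$, Valiant's algorithm is already fast enough. Otherwise the formula is in the local lemma regime, where we find all of its clauses.

\begin{theorem}\label{thm:list}
Let $\Phi$ be a $(k,d)$-CNF formula with $2^{k/2}\ge100dk$. From $O(4^k\log d\cdot\log(n/\delta))$ samples, in time $n^{O(\log d)}2^{O(k)}\log(1/\delta)$, one can compute a list of $n^{O(\log d)}2^{O(k)}$ clauses of width $k$ that contains $\mathcal C$ with probability at least $1-\delta$.
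\end{theorem}

Elimination on this list returns a set of clauses lying between $\mathcal C$ and the output of Valiant's algorithm on the same samples. Hence, under the condition of Theorem~\ref{thm:list}, the $O_k(\log n)$-sample exact learning guarantees of~\cite{FYYZ25} hold with $n^{O(\log d)}$ in place of $n^k$ in the running time.

\subsection{Our results: Learning CNF formulas with bounded intersections}

Our main result has no bound on widths or degrees and no local lemma condition. It uses one notion that covers both degree and intersection size.

\begin{definition}[Codegree]
A formula has \emph{$t$-codegree at most $d$} if every $t$ distinct variables occur together in at most $d$ of its clauses. The same definition applies to the terms of a DNF formula.
\end{definition}

The $1$-codegree is the maximum degree. If any two clauses share at most $s$ variables, the $(s+1)$-codegree is at most one.

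\begin{theorem}\label{thm:main}
Let $\Phi$ have $t$-codegree at most $d$ and at least $\eps2^n$ solutions. From i.i.d.\ uniform solutions, in time
\[
n^{O(t^5\log(d/\eps))}\log(1/\delta),
\]
one can compute a CNF formula $\widehat\Phi$ such that, with probability at least $1-\delta$,
$|\Sol(\Phi)\,\triangle\,\Sol(\widehat\Phi)|\le\eps|\Sol(\Phi)|$. In particular, $\dtv(\mu_\Phi,\mu_{\widehat\Phi})\le\eps$.
\end{theorem}

In PAC learning under the uniform distribution, the density assumption can be dropped.

\begin{corollary}[DNF formulas]\label{cor:dnf}
DNF formulas of $t$-codegree at most $d$ are PAC learnable to error $\eps$ from uniform random examples, with a DNF hypothesis, in time $n^{O(t^5\log(d/\eps))}\log(1/\delta)$. For constant $\delta$, this is
\begin{enumerate}
\item $n^{O_s(\log(1/\eps))}$ if any two terms share at most $s$ variables;
\item $n^{O(\log(d/\eps))}$ if every variable occurs in at most $d$ terms.
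\end{enumerate}
\end{corollary}

In the first item, the formula can have $n^{\Omega(s)}$ terms of logarithmic width, with adversarial supports and signs. To our knowledge, nothing better than quasi-polynomial time was known even for $s=1$ and constant $\eps$. The second item contains Verbeurgt's bound as the case $d=m$.

The dependence on $d$ is hard to improve. A function of $j$ unknown variables is a $(j,2^j)$-CNF formula, so an exponent $o(\log d)$ would learn $j$-juntas in time $n^{o(j)}$, a long-standing open problem. For statistical query algorithms the obstruction is unconditional.

\begin{theorem}\label{thm:sq}
Let $j=\min\{k,\lfloor\log d\rfloor+1\}$. Suppose an algorithm makes $Q$ statistical queries of tolerance $\xi$ and, with probability at least $2/3$, learns any satisfiable $(k,d)$-CNF formula to total variation distance less than $2^{j-k-3}$. Then $Q\xi^{-2}+1\ge\frac23\binom{n-k+j}{j}$.
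\end{theorem}

Our algorithms can be implemented with statistical queries. For fixed $k$ and $d$ and small fixed $\eps$, the exponent of $n$ in this model is therefore $\Theta(\min\{k,\log d\})$.

\subsection{Related works and open problems}

\paragraph{Related works}
Hancock and Mansour~\cite{HM91} learn \emph{monotone} DNF formulas of constant degree from uniform examples in polynomial time. Jackson, Lee, Servedio and Wan~\cite{JLSW11} and Sellie~\cite{Sel09} learn \emph{random} polynomial-size DNF formulas of logarithmic width. The terms of such a formula pairwise share $O(1)$ variables with high probability. Corollary~\ref{cor:dnf} shows that this property alone suffices at fixed accuracy, although those works have a better dependence on $\eps$.

General DNF formulas are learnable in polynomial time with membership queries~\cite{Jac97} or under smoothed product distributions~\cite{KST09,Fel12}. Lecomte and Tan~\cite{LT21} prove Fourier concentration bounds in terms of the degree, and the resulting algorithms also use membership queries. Learning from uniform solutions was studied by De, Diakonikolas and Servedio~\cite{DDS15}. For MRFs, Gaitonde, Moitra and Mossel~\cite{GMM25} avoid the $n^k$ barrier by observing a Markov chain instead of independent samples.

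We use several known ideas. Testing a small set of variables for co-occurrence in a term underlies~\cite{JLSW11,Sel09}. Lemma~\ref{lem:kernel} begins by passing to a spread link, as in work on robust sunflowers~\cite{Ros14,ALWZ21}. Lemma~\ref{lem:fiber} uses the canonical decision tree from Razborov's proof of H{\aa}stad's switching lemma~\cite{Has86,Raz95}, and our traces are related to the covers of~\cite{LT21}. Theorem~\ref{thm:sq} is the standard parity argument~\cite{BFJ94}.

\paragraph{Open problems}
\begin{itemize}
\item \textbf{Accuracy.} Theorem~\ref{thm:main} is not polynomial in $1/\eps$. Is time $(n/\eps)^{O(t+\log d)}$ achievable?
\item \textbf{Unequal widths.} Theorem~\ref{thm:degree} needs equal widths, and Theorem~\ref{thm:main} needs many solutions. Can all formulas of degree $d$ and minimum width $C\log d$, for a large constant $C$, be learned in time $(n/\eps)^{O(\log d)}$?
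\end{itemize}

\section{Technical overview}

Assignments are points of $\{\pm1\}^V$. Probabilities and expectations are uniform unless another distribution is named. A \emph{pattern} is a set of literals on distinct variables. We identify it with the event that all these literals hold. \emph{We identify each clause with the pattern it forbids}, so $c$ is also the event that the clause is violated. For $B\subseteq V$, the pattern $\sigma\setminus B$ is obtained by dropping the literals on $B$. The \emph{weight} of a family of patterns is $\sum_\sigma2^{-|\sigma|}$. Let $f$ be the indicator of $\Sol(\Phi)$, and let $\mu=\mu_\Phi$.

\subsection{The listing algorithm}

We guess a few literals of a clause and recover the others in one step. Let $a=(a_1,\dots,a_t)$ be patterns of size $r$ on disjoint sets of variables $B_1,\dots,B_t$, called \emph{blocks}. Let $B$ be the union of the blocks, and define
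\[
K_a(x)=-\prod_{i=1}^t\bigl(2^r\one_{a_i}(x)-1\bigr).
\]
For $t=1$, the mean of $K_a$ under $\mu$ measures how much rarer $a_1$ is than an average pattern on $B$. A clause containing $a_1$ contributes to this deficit whenever the rest of its forbidden pattern holds. We will show that weighting the samples by $K_a$ approximately simulates a \emph{positive} measure, in which the rest of the clause has relative mass at least $2^{-r}$. This mass does not depend on the width.

\begin{tcolorbox}[title={Algorithm $\List(t,r,w)$},colback=white,colframe=black,coltitle=black,colbacktitle=gray!20,fonttitle=\bfseries]
\textbf{Input}: samples $X_1,\dots,X_T$ from $\mu$.

For every tuple $a$ as above, let $\Delta_a(\rho)=\frac1T\sum_{i}K_a(X_i)\one_\rho(X_i)$. For every pattern $\rho$ on $V\setminus B$ with $|\rho|\le3r$:
\begin{itemize}
\item Let $U$ be the set of literals $\ell$ on $V\setminus B$ with $\Delta_a(\rho\wedge\ell)\ge0.7\,\Delta_a(\rho)$.
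\item If $U$ is a pattern and $|U|\le16w$, output $a_1\cup\dots\cup a_t\cup\tau$ for every $\tau\subseteq U$.
\end{itemize}
\end{tcolorbox}

Call a distribution $\nu$ \emph{spread} if $\nu(\tau)\le0.51^{|\tau|}$ for every pattern $\tau$.

\begin{definition}[Exposure]\label{def:exposed}
A clause $c$ is \emph{$(t,r,w)$-exposed} if there are a partition $c=a_1\cup\dots\cup a_t\cup\sigma$ with $|a_i|=r$, a spread distribution $\nu$, an event $F$, and numbers $\alpha\in(0,1]$ and $q\ge2^{tr-w}$ such that
\begin{enumerate}
\item $\nu(F\wedge\sigma)\ge q$ and $\nu(F)\le2^rq$;
\item $\bigl|\alpha\,\E_\mu[K_a\one_\rho]-\nu(F\wedge\rho)\bigr|\le q/100$ for every pattern $\rho$ on $V\setminus B$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:list}
With $T=O(4^w(tr\log n+\log(1/\delta)))$ samples, $\List(t,r,w)$ runs in time $n^{O(tr)}2^{O(w)}\log(1/\delta)$ and outputs at most $(2n+1)^{(t+3)r}2^{16w}$ clauses. With probability at least $1-\delta$, these include every $(t,r,w)$-exposed clause.
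\end{proposition}

\begin{proof}
The size and time bounds are immediate. Since $|K_a|\le2^{tr}$, Hoeffding's inequality shows that, with probability $1-\delta$, all the averages computed are within $2^{tr-w}/100$ of their means. Assume this, and fix an exposed clause. Then
\begin{equation}\label{eq:est}
|\alpha\Delta_a(\rho)-\nu(F\wedge\rho)|\le q/50\qquad\text{whenever }|\rho|\le3r+1.
\end{equation}

Start with $\rho=\emptyset$. While some $\ell\in\sigma$ has $\nu(F\wedge\rho\wedge\ell)<\frac34\nu(F\wedge\rho)$, add it to $\rho$. The quantity $\nu(F\wedge\rho)$ starts at no more than $2^rq$ and stays at least $q$. Hence there are at most $r/\log(4/3)\le3r$ steps.

Take the final $\rho$, the corresponding set $U$, and $P=\nu(F\wedge\rho)\ge q$. For $\ell\in\sigma$, \eqref{eq:est} gives
\[
\alpha\Delta_a(\rho\wedge\ell)\ge0.73P>0.7\cdot1.02P\ge0.7\,\alpha\Delta_a(\rho),
\]
so $\sigma\subseteq U$. Conversely, every $\ell\in U$ satisfies $\nu(\ell\mid F\wedge\rho)\ge0.7\cdot0.98-0.02>0.66$. In particular, $U$ is a pattern. Let $Y$ count the literals of $U$ that hold. By Jensen's inequality on the event $F\wedge\rho$, and since $\nu$ is spread,
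\[
q\,2^{0.66|U|}\le\E_\nu[2^Y]=\sum_{\tau\subseteq U}\nu(\tau)\le1.51^{|U|}.
\]
As $0.66-\log1.51>1/16$, we get $|U|\le16\log(1/q)\le16w$. Thus $c$ is output.
\end{proof}

\subsection{Establishing exposure}

\paragraph{Bounded degree}
One block suffices. At most $dr$ clauses meet it, and their total violation probability is $O(dr2^{-k})$. This bounds the error in Definition~\ref{def:exposed}. The signal is about $2^{r-k}$, so it dominates for some $r=O(\log d)$.

There is one difficulty. The gadgets of~\cite{FYYZ25} show that a short pattern can be exponentially unlikely in the local lemma regime. We avoid this by choosing a block that meets every clause having a large intersection with $c$.

\paragraph{Bounded codegree}
Now polynomially many clauses may meet a block, and their effect can be far larger than that of $c$. With $t$ blocks, the test annihilates every function of degree less than $t$ in the variables of $B$. Two facts then give exposure for all clauses that matter.

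First, the \emph{error is small}. Where the clauses with few variables in $B$ produce degree at least $t$, following violated clauses reveals $t$ variables of $B$. These variables determine $c$ up to $d$ possibilities. This bounds the error \emph{summed over all clauses} independently of $n$.

Second, the \emph{signal is large}. After one block is removed from a typical clause, the conditional density of solutions depends essentially on fewer than $t$ of the remaining literals. If that short pattern is rare under $\mu$, it can replace the clause. Otherwise the clause gives a strong signal.

\subsection{Obstacles in applying previous algorithms}

Pairwise correlations do not suffice: two variables of one clause can be independent under $\mu$~\cite[Appendix~A]{FYYZ25}. The algorithms of~\cite{JLSW11,Sel09} use higher-order statistics, but they rely on the randomness of the formula to control interference between terms. In a worst-case formula, individual statistics can cancel. Exposure bounds the total negative mass of the test instead, so the bound remains valid under any further conditioning.

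\section{Exposure in the local lemma regime}

\subsection{Preliminaries on the local lemma}

\begin{theorem}[\cite{HSS11}]\label{thm:hss}
Let $\Psi$ be a CNF formula. For an event $A$, let $\Gamma(A)$ be the set of clauses of $\Psi$, other than $A$, that contain a variable on which $A$ depends. Suppose $\chi\in(0,1)$ satisfies $2^{-|c|}\le\chi(1-\chi)^{|\Gamma(c)|}$ for every clause $c$. Then $\Psi$ is satisfiable, and $\mu_\Psi(A)\le\Pr[A](1-\chi)^{-|\Gamma(A)|}$ for every event $A$.
\end{theorem}

\begin{lemma}\label{lem:unif}
Let $2^{k/2}\ge100dk$, and let $\Psi$ have degrees at most $d$ and widths in $[k/2,k]$. Then $\Psi$ is satisfiable and $\mu_\Psi$ is spread. Under $\mu_\Psi$, every pattern of size $k$ has probability at most $2^{1-k}$, and every literal has probability at least $\frac12(1-\frac1{25k})$.
\end{lemma}

\begin{proof}
Take $\chi=2^{1-k/2}$. Then $(1-\chi)^d\ge1-\frac1{50k}$ and $(1-\chi)^{dk}\ge0.98$, so Theorem~\ref{thm:hss} applies. It gives $\mu_\Psi(\tau)\le2^{-|\tau|}(1-\frac1{50k})^{-|\tau|}$ for every pattern $\tau$. All three estimates follow, the last by applying this bound to the opposite literal.
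\end{proof}

\subsection{Learning bounded-degree formulas (Proofs of Theorems~\ref{thm:list} and~\ref{thm:degree})}

\begin{lemma}\label{lem:lll}
Let $2^{k/2}\ge100dk$, and let $r$ be the least positive integer with $2^r\ge400dr$. Every clause of a $(k,d)$-CNF formula is $(1,r,k+1)$-exposed.
\end{lemma}

\begin{proof}
Note that $\log d+2\le r\le k$. Fix a clause $c$. At most $2d$ clauses share $k/2$ or more variables with $c$. For any subfamily of them, some variable of $c$ lies in at least half of its members. Choosing greedily and then padding, we obtain $B\subseteq\vbl(c)$ of size $r$ that meets all of them.

Let $a$ be the restriction of $c$ to $B$, and let $\sigma=c\setminus B$. Let $\Psi$ be the formula on $V$ whose clauses are those of $\Phi$ disjoint from $B$, and put $\nu=\mu_\Psi$. By Lemma~\ref{lem:unif}, $\nu$ is spread. Under $\nu$, the variables of $B$ are uniform and independent of the others.

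Every clause of $\Psi$ has more than $k/2$ variables outside $\vbl(c)$. Hence Lemma~\ref{lem:unif} still applies after any subset of the literals of $\sigma$ is pinned. The chain rule gives
\[
q:=\nu(\sigma)\ge2^{r-k}\Bigl(1-\frac1{25k}\Bigr)^k\ge2^{r-k-1}.
\]
At most $dr$ clauses meet $B$, so
\begin{equation}\label{eq:viol}
\nu(f=0)\le dr\,2^{1-k}\le q/100.
\end{equation}

Let $F$ be the event that overwriting $x_B$ by $a$ gives a non-solution. Then $\sigma$ implies $F$, and $\nu(F)=2^r\nu(a\wedge\{f=0\})\le2^rq$. Finally, $\mu$ is $\nu$ conditioned on $f=1$. With $\alpha=\nu(f=1)$, every pattern $\rho$ on $V\setminus B$ satisfies
\[
\alpha\,\E_\mu[K_a\one_\rho]=\nu(\rho\wedge\{f=1\})-\nu(\rho\wedge\neg F)=\nu(F\wedge\rho)-\nu(\rho\wedge\{f=0\}).
\]
The last term is at most $q/100$ by~\eqref{eq:viol}.
\end{proof}

Since $r=O(\log d)$, Theorem~\ref{thm:list} follows from Lemma~\ref{lem:lll} and Proposition~\ref{prop:list}, after discarding the candidates whose width is not $k$.

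\begin{proof}[Proof of Theorem~\ref{thm:degree}]
There are at most $dn$ clauses. If $dn2^{-k}\le\eps$, the empty formula is a valid output. So assume $2^k<dn/\eps$.

If $2^{k/2}<100dk$, then $k=O(\log d)$, and we list all clauses of width $k$. Otherwise we use Theorem~\ref{thm:list}. In both cases we obtain a list of size $(n/\eps)^{O(\log d)}$ that contains $\mathcal C$ with probability at least $1-\delta/2$. Apply Theorem~\ref{thm:valiant} with $\gamma=\eps$ and failure probability $\delta/2$. The output satisfies $\Sol(\widehat\Phi)\subseteq\Sol(\Phi)$, so $\dtv(\mu,\mu_{\widehat\Phi})=1-\mu(\Sol(\widehat\Phi))\le\eps$.
\end{proof}

\section{Exposure under bounded codegree}

In this section $\Phi$ has $t$-codegree at most $d$, and $p(\rho)=\E[f\mid\rho]$ denotes the density of solutions in the subcube $\rho$. Section~\ref{sec:kernel} controls the signal, Section~\ref{sec:trace} controls the error, and Section~\ref{sec:together} combines them.

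\subsection{Most patterns have a small kernel}\label{sec:kernel}

\begin{definition}[Kernel]
Fix $\zeta\in(0,1)$. A \emph{kernel} of a pattern $\sigma$ is a pattern $\rho\subseteq\sigma$ with $|\rho|<t$ such that $|p(\tau)-p(\rho)|\le\zeta$ whenever $\rho\subseteq\tau\subseteq\sigma$.
\end{definition}

The point of the next lemma is that its bound does not involve the sizes of the patterns.

\begin{lemma}\label{lem:kernel}
There is $M=d\,(2^t/\zeta)^{O(t)}$, with $M\ge d$, such that the following holds. If a multiset $\mathcal F$ of patterns has $t$-codegree at most $d$ and no member has a kernel, then $\mathcal F$ has weight at most $M$.
\end{lemma}

\begin{proof}
Assume $\mathcal F$ is nonempty. Put $\kappa=2^{t+4}t/\zeta^2$, and let $\lambda(\rho)$ be the weight of the members containing $\rho$. Among patterns of size at most $t$, choose $\rho$ to maximize $\kappa^{|\rho|}\lambda(\rho)$, and write $\lambda=\lambda(\rho)$. Since $\lambda(\emptyset)\le\kappa^t\lambda$, it suffices to prove $\lambda\le d\kappa^{O(t)}$. If $|\rho|=t$, then $\lambda\le d$. So assume $|\rho|<t$.

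Define $\pi(\sigma)=2^{-|\sigma|}/\lambda$ on the members containing $\rho$. By maximality, each literal outside $\rho$ belongs to $\sigma\sim\pi$ with probability at most $1/\kappa$. Draw $\sigma,\sigma'$ independently from $\pi$, and let $I=|\sigma\cap\sigma'|-|\rho|$. We bound $\E[2^I-1]$ from both sides.

\medskip\noindent\emph{Lower bound.}
Each $\sigma$ in the support has a pattern $\tau_\sigma$ with $\rho\subseteq\tau_\sigma\subseteq\sigma$ and $|p(\tau_\sigma)-p(\rho)|>\zeta$. Let $\pi'\le2\pi$ be $\pi$ conditioned on the more likely sign of this difference. Set
\[
Z(x)=\E_{\sigma\sim\pi'}\bigl[2^{|\tau_\sigma|-|\rho|}\one_{\tau_\sigma}(x)\bigr].
\]
Then $\E[Z\mid\rho]=1$ and $|\E[f\cdot(Z-1)\mid\rho]|>\zeta$. In the expansion of $\E[Z^2\mid\rho]$, a pair $\sigma,\sigma'$ contributes either zero or $2^{|\tau_\sigma\cap\tau_{\sigma'}|-|\rho|}\le2^I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lower}
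\zeta^2<\E[Z^2\mid\rho]-1\le\E_{\pi'\times\pi'}[2^I-1]\le4\,\E_{\pi\times\pi}[2^I-1].
\end{equation}

\medskip\noindent\emph{Large intersections.}
For $t\le i\le k$,
\[
\binom kt\Big/\binom it=\prod_{j=i+1}^k\frac j{j-t}\le4^t\,2^{k-i},
\]
because the factors with $j\le2t$ have product at most $\binom{2t}t$ and the others are at most $2$. Fix $\sigma$ of size $k$. The codegree bound gives $\sum_{\sigma'}\binom It\le d\binom kt$. Hence
\[
\sum_{\sigma':\,|\sigma'|\ge k,\ I\ge t}\pi(\sigma')2^I
\le\frac1\lambda\sum_{\sigma':\,I\ge t}2^{I-k}
\le\frac{4^t}\lambda\sum_{\sigma'}\frac{\binom It}{\binom kt}\le\frac{4^td}\lambda.
\]
By symmetry between $\sigma$ and $\sigma'$, we get $\E[2^I\one_{I\ge t}]\le2\cdot4^td/\lambda$.

\medskip\noindent\emph{Small intersections.}
Call a literal $\ell\notin\rho$ \emph{$k$-heavy} if $\pi(\ell\in\sigma',\,|\sigma'|\le k)\ge1/(\kappa k)$. These probabilities sum to at most $k$, so at most $\kappa k^2$ literals are $k$-heavy. Thus at most $d(\kappa k^2)^t$ members of size $k$ contain $t$ or more $k$-heavy literals. Every other member $\sigma$ of size $k$ satisfies
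\[
\Pr_{\sigma'}\bigl[I\ge1,\ |\sigma'|\le k\bigr]\le\frac{t-1}\kappa+\frac k{\kappa k}=\frac t\kappa.
\]
By symmetry again,
\[
\Pr[I\ge1]\le\frac{2t}\kappa+\frac{2d}\lambda\sum_{k\ge1}(\kappa k^2)^t2^{-k}\le\frac{2t}\kappa+\frac d\lambda\,\kappa^{O(t)}.
\]

Together, these estimates give
\[
\E[2^I-1]\le2^t\Pr[I\ge1]+\E[2^I\one_{I\ge t}]\le\frac{\zeta^2}8+\frac d\lambda\,\kappa^{O(t)}.
\]
Comparing with~\eqref{eq:lower} yields $\lambda\le d\kappa^{O(t)}$.
\end{proof}

\subsection{Traces and the error of the test}\label{sec:trace}

Fix an order on $\mathcal C$. For a non-solution $y$, let $\mathrm{first}(y)$ be the first clause it violates.

\begin{definition}[Trace]
A \emph{trace} of an assignment $y$ is a sequence $(u_1,\dots,u_t)$ of distinct variables with the following property. For each $i$, there is a non-solution $y'$ that agrees with $y$ outside $\{u_1,\dots,u_{i-1}\}$ and has $u_i\in\vbl(\mathrm{first}(y'))$. For $B\subseteq V$, let $\varphi(B)$ be the probability that a uniform $y$ has a trace contained in $B$.
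\end{definition}

\subsubsection{Traces bound the error}

Fix $a=(a_1,\dots,a_t)$ with blocks $B_1,\dots,B_t$ and union $B$. Write assignments as $(z,x_B)$. Call a clause \emph{narrow} if it has fewer than $t$ variables in $B$, and \emph{broad} otherwise. Let $h\ge f$ be the indicator that all narrow clauses are satisfied.

\begin{lemma}\label{lem:fiber}
If $h(y)=1$ and $f(y)=0$, then $y$ has a trace in $B$. If the multilinear polynomial $h(z,\cdot)$ has degree at least $t$, then $(z,x_B)$ has a trace in $B$ for at least a $4^{-t}$ fraction of the assignments $x_B$.
\end{lemma}

\begin{proof}
In the first case, $\mathrm{first}(y)$ is broad, and any $t$ of its variables in $B$ form a trace.

For the second, compute $h(z,\cdot)$ by the following decision tree. Take the first narrow clause not already satisfied by $z$ and the answers so far. If there is none, output $1$. If it has no unassigned variable, output $0$. Otherwise query all its unassigned variables and repeat.

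The degree of a function is at most its decision tree depth, so some path makes at least $t$ queries. Let $c_1,c_2,\dots$ be the clauses processed on this path, and $A_1,A_2,\dots$ the disjoint sets queried for them. Take the least $j$ with $|A_1|+\dots+|A_j|\ge t$. This sum is less than $2t$ because $c_j$ is narrow.

Let $y=(z,x_B)$ agree with the forbidden pattern $c_i$ on $A_i$ for every $i\le j$. This holds for at least a $4^{-t}$ fraction of the $x_B$. Obtain $y_i$ from $y$ by overwriting $A_1,\dots,A_{i-1}$ with the answers on the path. Then $y_i$ violates $c_i$ and satisfies all earlier narrow clauses. Hence $\mathrm{first}(y_i)$ is either $c_i$ or broad.

If it is $c_i$ for every $i\le j$, list the variables of $A_1,\dots,A_j$ in order. Otherwise take the least $i$ for which it is broad, and list $A_1,\dots,A_{i-1}$ followed by the remaining variables of $\mathrm{first}(y_i)$ in $B$. In both cases, the first $t$ variables listed form a trace of $y$.
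\end{proof}

For $J\subseteq[t]$, put $B_J=\bigcup_{i\in J}B_i$. For a function $g$, let $g_J(z)$ be the average of $g(z,\cdot)$ when $B_J$ is uniform and every other block $B_i$ is set to $a_i$. Expanding $K_a$ gives
\begin{equation}\label{eq:D}
Dg(z):=\E_{x_B}[gK_a]=\sum_{J\subseteq[t]}(-1)^{|J|+1}g_J(z).
\end{equation}

\begin{lemma}\label{lem:error}
There is an event $F$, depending only on $z$, such that
\[
\Pr[F]\le2^{tr}\varphi(B)\qquad\text{and}\qquad\E|Df-\one_F|\le2\cdot8^t\,2^{tr-r}\varphi(B).
\]
\end{lemma}

\begin{proof}
Let $g=h-f$, and let $F$ be the event that $g_\emptyset(z)=1$. By Lemma~\ref{lem:fiber}, $\E g\le\varphi(B)$. Since $g\ge0$, it follows that $\E g_J\le2^{tr-r|J|}\varphi(B)$. The case $J=\emptyset$ is the first claim. Next,
\[
|Df-\one_F|=|Dh-Dg-g_\emptyset|\le|Dh|+\sum_{J\ne\emptyset}g_J.
\]
A monomial of degree less than $t$ misses some block, so $D$ annihilates it. By Lemma~\ref{lem:fiber}, $\Pr[Dh\ne0]\le4^t\varphi(B)$. Also $|Dh|\le2^t$. The expectation of the right side is therefore at most $(8^t+2^t2^{tr-r})\varphi(B)$.
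\end{proof}

\subsubsection{Counting traces}

\begin{lemma}\label{lem:count}
Let $M\ge d$. Let $\mathcal T\subseteq\mathcal C$ have weight at most $M$ and widths at least $\max\{tr,\log M\}$. For $c\in\mathcal T$, let $B_c$ be a uniform subset of $\vbl(c)$ of size $tr$. Then, for an absolute constant $C_0$,
\[
\sum_{c\in\mathcal T}\E\,\varphi(B_c)\le\Lambda:=d\,(C_0\,2^tt^2r)^t.
\]
\end{lemma}

\begin{proof}
The \emph{level} of a variable $v$ is the least width of a clause of $\mathcal T$ containing it, or $\infty$ if there is none. Let $\omega(v)\le1/t$ be the reciprocal of the level. For any $c'\in\mathcal C$, put $\omega(c')=\sum_{v\in\vbl(c')}\omega(v)$. Let $G(y)$ be the largest $\omega(c')$ among the clauses $c'\in\mathcal C$ whose forbidden pattern differs from $y$ in fewer than $t$ positions, or zero if there is none.

For distinct variables $u_1,\dots,u_t$, the codegree bound gives
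\[
\sum_{c\in\mathcal T}\Pr[u_1,\dots,u_t\in B_c]\le\sum_{c\in\mathcal T:\ u_1,\dots,u_t\in\vbl(c)}\Bigl(\frac{tr}{|c|}\Bigr)^t\le d\,(tr)^t\prod_{i}\omega(u_i).
\]
Given the first $i-1$ variables of a trace of $y$, the next one lies in one of at most $2^{i-1}$ clauses $c'$, each with $\omega(c')\le G(y)$. So the sum of $\prod_i\omega(u_i)$ over the traces of $y$ is at most $(2^tG(y))^t$. Consequently,
\[
\sum_{c\in\mathcal T}\E\,\varphi(B_c)\le d\,(2^ttr)^t\,\E[G^t].
\]

It remains to show $\E[G^t]\le(C_0t)^t$. Every finite level $j$ satisfies $2^j\ge M\ge d$. At most $j2^jM\le8^j$ variables have level at most $j$. Hence at most $d8^{tj}\le16^{tj}$ clauses of $\Phi$ contain $t$ of these variables.

Suppose $\omega(c')>x+1$, where $x\ge25t$. Then $c'$ has at least $t$ variables of finite level. If $j$ is the $t$-th smallest of their levels, then $\omega(c')\le1+|c'|/j$, and so $|c'|\ge xj$. Let $H$ be the number of positions in which $y$ differs from $c'$. Markov's inequality gives $\Pr[H<t]\le2^t\,\E[2^{-H}]=2^t(3/4)^{|c'|}$. Therefore
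\[
\Pr[G>x+1]\le\sum_{j\ge1}16^{tj}\,2^t(3/4)^{xj}\le\sum_{j\ge1}2^{(5t-0.4x)j}\le2^{1-x/5}.
\]
Integrating this tail proves the moment bound.
\end{proof}

\subsection{Putting everything together (Proof of Theorem~\ref{thm:main})}\label{sec:together}

We use the DNF case of the compression theorem of Lovett, Wu and Zhang.

\begin{theorem}[\cite{LWZ21}]\label{thm:lwz}
Let $\gamma\in(0,1)$. Every family of patterns of size at most $t$ has a subfamily of at most $N=(2+\frac1t\log\frac1\gamma)^{O(t)}$ patterns such that the unions of the two families of subcubes differ in uniform measure at most $\gamma$.
\end{theorem}

Set
\[
\gamma=\frac{\eps^2}8,\qquad\eta=\frac\gamma N,\qquad\theta=\eps\eta,\qquad\zeta=\frac\theta{2^{t+2}},\qquad W=\log\frac{dn^t}\gamma,\qquad w=\Bigl\lceil W+\log\frac4\theta\Bigr\rceil,
\]
and take $M$ from Lemma~\ref{lem:kernel}. Then $\log N=O(t+\log(1/\eps))$ and $\log M=O(t^2\log(d/\eps))$. Also $\log\Lambda=\log d+O(t^2+t\log r)$. So $r=\lceil Ct^2\log(d/\eps)\rceil$, for a large absolute constant $C$, satisfies
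\begin{equation}\label{eq:r}
2^r\ge\frac M\gamma\qquad\text{and}\qquad2^r\ge\frac{2400\cdot8^t\Lambda}{\gamma\theta}.
\end{equation}

A pattern $\rho$ of size less than $t$ is \emph{rare} if $\mu(\rho)\le\eta$. If it is not rare, then $p(\rho)=2^{|\rho|}\mu(\rho)\,\E f\ge\theta$. A \emph{target} is a clause of $\Phi$ that has width at least $3t^3r$ and contains no rare pattern.

\begin{lemma}\label{lem:targets}
The targets that are not $(t,r,w)$-exposed have weight at most $3\gamma$.
\end{lemma}

\begin{proof}
A target $c$ has $p(c)=0$, while its subpatterns of size less than $t$ have density at least $\theta>\zeta$. So no target has a kernel, and the targets have weight at most $M$ by Lemma~\ref{lem:kernel}. Thus Lemma~\ref{lem:count} applies to them. We discard three sets of targets, each of weight at most $\gamma$.
\begin{enumerate}
\item Targets of width greater than $W$. There are at most $dn^t$ of them.
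\item Targets with $\E\,\varphi(B_c)>2^{-|c|}\Lambda/\gamma$. Their weight is bounded by Lemma~\ref{lem:count}.
\item Targets $c$ for which $c\setminus B'$ has no kernel for some $B'\subseteq\vbl(c)$ of size $r$. Choose one such $B'$ for each. The shortened patterns have $t$-codegree at most $d$, so they have weight at most $M$ by Lemma~\ref{lem:kernel}. The targets themselves have weight at most $2^{-r}M\le\gamma$.
\end{enumerate}
We show that every remaining target $c$ is exposed.

\medskip\noindent\emph{Choosing the blocks.}
For every $B'\subseteq\vbl(c)$ of size $r$, fix a kernel $\rho(B')$ of $c\setminus B'$. Choose disjoint blocks $B_1,\dots,B_t\subseteq\vbl(c)$ of size $r$ uniformly at random, with union $B$. For $i\ne j$, the block $B_j$ meets the variables of $\rho(B_i)$ with probability at most $tr/(|c|-r)$. The probability that this happens for some pair is at most $1/2$, since $|c|\ge3t^3r$. By Markov's inequality,
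\begin{equation}\label{eq:phi}
\varphi(B)\le3\cdot2^{-|c|}\Lambda/\gamma
\end{equation}
fails with probability at most $1/3$. Fix blocks that satisfy~\eqref{eq:phi} and avoid all the kernels $\rho(B_i)$. Let $a_i$ be the restriction of $c$ to $B_i$, and let $\sigma=c\setminus B$.

\medskip\noindent\emph{The error.}
Let $\nu$ be uniform, let $\alpha=\E f$, and let $F$ be the event of Lemma~\ref{lem:error}. Put $q=\theta\,2^{tr-|c|}/4\ge2^{tr-w}$. By Lemma~\ref{lem:error}, \eqref{eq:r} and~\eqref{eq:phi},
\begin{equation}\label{eq:small}
\Pr[F]\le\frac{12\Lambda}{\gamma\theta}\,q\le2^rq,\qquad
\E|Df-\one_F|\le\frac{24\cdot8^t\Lambda}{2^r\gamma\theta}\,q\le\frac q{100}.
\end{equation}
For a pattern $\rho$ on $V\setminus B$, we have $\alpha\,\E_\mu[K_a\one_\rho]=\E[\one_\rho Df]$. This gives the second condition of Definition~\ref{def:exposed}.

\medskip\noindent\emph{The signal.}
Let $i\in J\subseteq[t]$. Then $\rho(B_i)\subseteq\sigma\subseteq c\setminus B_J\subseteq c\setminus B_i$. By the kernel property, $|p(c\setminus B_J)-p(\sigma)|\le2\zeta$. Since $\rho(B_i)$ is not rare, we also have $p(\sigma)\ge\theta-\zeta$. Now $p(c)=0$ and $\sum_{J\ne\emptyset}(-1)^{|J|+1}=1$, so~\eqref{eq:D} gives
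\[
\E[\one_\sigma Df]=2^{tr-|c|}\sum_{J\ne\emptyset}(-1)^{|J|+1}p(c\setminus B_J)\ge2^{tr-|c|}\bigl(\theta-2^{t+1}\zeta\bigr)=2q.
\]
With~\eqref{eq:small}, this yields $\Pr[F\wedge\sigma]\ge q$, which completes the first condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The learner performs three steps. Each uses fresh samples and fails with probability at most $\delta/3$.
\begin{enumerate}
\item Estimate $\mu(\rho)$ within $\eta$ for all patterns of size less than $t$. Let $\mathcal R$ consist of those with estimate at most $2\eta$.
\item Let $\mathcal L$ be the output of $\List(t,r,w)$ together with all patterns of size less than $3t^3r$.
\item Run elimination on $\mathcal L$ with error $\gamma$. Output the formula $\widehat\Phi$ that forbids the surviving patterns and the patterns in $\mathcal R$.
\end{enumerate}
The running time is $n^{O(t^3r)}2^{O(w)}\log(1/\delta)=n^{O(t^5\log(d/\eps))}\log(1/\delta)$. Assume that no step fails.

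Every rare pattern lies in $\mathcal R$. So $\widehat\Phi$ implies every clause of $\Phi$ that contains a rare pattern. It also contains every clause of $\Phi$ of width less than $3t^3r$ and, by Proposition~\ref{prop:list}, every exposed target. Lemma~\ref{lem:targets} therefore gives
\[
|\Sol(\widehat\Phi)\setminus\Sol(\Phi)|\le3\gamma2^n\le(3\gamma/\eps)\,|\Sol(\Phi)|.
\]

In the other direction, each pattern of $\mathcal R$ has $\mu$-measure at most $3\eta$, and $\mu$ is at most $1/\eps$ times the uniform measure. By Theorem~\ref{thm:lwz}, the union of these patterns has $\mu$-measure at most $3\eta N+\gamma/\eps=3\gamma+\gamma/\eps$. By Theorem~\ref{thm:valiant}, the survivors of elimination remove a further $\mu$-measure of at most $\gamma$. The total relative error is at most $4\gamma/\eps+4\gamma\le\eps$.

Finally, the uniform distributions on sets $S$ and $S'$ are at total variation distance at most $|S\triangle S'|/|S|$.
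\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dnf}]
Estimate the fraction of negative examples within $\eps/4$. If the estimate is at most $3\eps/4$, output the constant true. Otherwise the negated formula is a CNF formula with the same codegree and density at least $\eps/2$, and the negative examples are its uniform solutions. Apply Theorem~\ref{thm:main} with $\eps/2$ and negate the output.
\end{proof}

\section{Statistical query lower bound}

A statistical query of tolerance $\xi$ specifies $\psi:\{\pm1\}^V\to[-1,1]$ and receives any number within $\xi$ of $\E_\mu\psi$. Our algorithms fit this model. The listing step uses only averages of bounded functions. Elimination can be replaced by keeping the clauses whose violation probability, estimated within $\gamma/(2|\mathcal L|)$, is reported to be at most that amount.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Fix a pattern $\rho$ of size $k-j$. For each set $S$ of $j$ other variables, let $\Phi_S$ forbid the assignments that agree with $\rho$ and have $\chi_S(x):=\prod_{v\in S}x_v=1$. This takes $2^{j-1}\le d$ clauses of width $k$. The indicator of its solutions is $1-\one_\rho(1+\chi_S)/2$, whose mean $\alpha\ge1/2$ does not depend on $S$. For $S\ne S'$, the two solution distributions are at total variation distance at least $2^{j-k-2}$.

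For a query $\psi$, we have
\[
\E_{\mu_{\Phi_S}}\psi=A(\psi)-\frac{\E[\psi\one_\rho\chi_S]}{2\alpha},
\]
where $A(\psi)$ does not depend on $S$. By Parseval's identity, $A(\psi)$ is a valid answer for all but at most $\xi^{-2}$ sets $S$. Let the oracle give this answer whenever it is valid.

For fixed coins, the algorithm then has the same output for all but at most $Q\xi^{-2}$ sets $S$. That output is correct for at most one $S$. Averaging over the coins and over the $\binom{n-k+j}j$ choices of $S$ proves the bound.
\end{proof}

When $k=j$, the hard formulas have density $1/2$ and the required accuracy is an absolute constant. So in this model the exponent of Theorem~\ref{thm:main} must also be $\Omega(\log d)$. Taking $k=j=s$ shows that it must grow at least linearly with the intersection size $s$.

\end{document}
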